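\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A short proof of consistency for copula-based quantile regression with semicontinuous outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the weak consistency theorem of Lyu, Belalia and Hussein for their two-part copula-based conditional quantile estimator. The estimator is shown to lie between two nearby quantiles of the fitted mixture distribution, so that its consistency follows from the convergence of that distribution function at two fixed points. All quantile levels are treated at once, including the level at which the quantile leaves zero. The argument uses no rate of convergence and no limit theorem for copula-based quantile estimators.
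\end{abstract}

\noindent\emph{Keywords:} Copula, generalized inverse, two-part model, weak consistency.

\section{Introduction}

\noindent Quantile regression \citep{KB} describes how covariates act on each part of the distribution of a response. One way to estimate conditional quantiles is to fit a copula and its margins and then invert the resulting conditional distribution function. \citet{KC} developed this approach for D-vines, and \citet{RNB} derived its limit theory. The fitted quantiles are automatically monotone in the quantile level.

A semicontinuous response has an atom at zero and a continuous positive part. For such responses, \citet{Ling} combined logistic regression with linear quantile regression and joined the two parts by linear interpolation over a shrinking interval of levels. \citet{WW} used the same interpolation in a single-index model. \citet{LBH} used it to join a copula-based quantile estimator to the copula-based binary regression of \citet{MBB}. Their main result, Theorem~2.2 of their paper, is the weak consistency of the combined estimator.

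Their proof follows \citet{Ling} and has three cases, according to whether the quantile level is below, at, or above the conditional probability of a zero. The middle case uses the asymptotic normality of the fitted probability, the condition that the interpolation interval shrinks more slowly than $n^{-1/2}$, and a bound on a fitted quantile at a random level tending to zero. The last case applies Theorem~2 of \citet{RNB} at a random level. For a kernel estimator without interpolation, \citet{WZW} noted that the probability of a zero need only be estimated consistently; their proof distinguishes two ranges of levels.

In this note, we prove the theorem of \citet{LBH} without these cases. Their three-piece estimator is the quantile function of a single fitted distribution, with one short arc replaced by its chord. By monotonicity, the replacement amounts at most to a small shift of the level. What remains is the classical passage from distribution functions to quantiles \citep[Lemma~21.2]{vdV}, which we write out in full; \citet[Section~5.2]{ST} recently used it for copula-based estimators with a continuous response. The contribution here is the reduction to that argument. The theorem of \citet{RNB} is no longer needed, and of the binary regression we use only its consistency.

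Section~\ref{sec:method} sets out the model, the estimator and the theorem, and Section~\ref{sec:conclusion} lists some consequences of the argument. The proof is in the Appendix.

\section{The two-part method}\label{sec:method}

\noindent This section recalls the framework of \citet{LBH} in lighter notation. A covariate value $\bm x\in\mathbb R^d$ is fixed throughout.

\subsection{Semicontinuous outcomes and their quantiles}

\noindent Let $(Y_i,\bm X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\bm X)$, where $Y\ge0$, $p_0=P(Y=0)\in(0,1)$, and the vector $F_{\bm X}$ of marginal distribution functions of $\bm X$ is continuous. Given $Y>0$, the response has a continuous distribution function $F_+$, and the covariates have margins $F_{\bm X\mid Y>0}$.

As in \citet[Section~2.1]{LBH}, generalized inverses are taken over the nonnegative half-line: $H^{-1}(t)=\inf\{y\ge0:H(y)\ge t\}$. For nondecreasing right-continuous $H$ and $y\ge0$,
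\begin{equation}\label{eq:inverse}
H^{-1}(t)\le y\quad\Longleftrightarrow\quad t\le H(y).
\end{equation}
Write $G(y)=P(Y\le y\mid\bm X=\bm x)$ and $\pi=G(0)$. The target is $Q(\tau\mid\bm x)=G^{-1}(\tau)$ for $\tau\in(0,1)$.

\subsection{The copula-based model}

\noindent Let $C(v\mid\bm u;\bm\theta)$ and $D(v\mid\bm u;\bm\theta)$ be the conditional distribution functions of the first coordinate, given the other $d$, in two parametric families of copulas with densities. The first family governs the occurrence of zeros and the second governs the positive part. With $\bm u^+=F_{\bm X\mid Y>0}(\bm x)$ and true parameters $\bm\theta_1,\bm\theta_2$, the model is
\begin{equation}\label{eq:model}
\pi=C(p_0\mid F_{\bm X}(\bm x);\bm\theta_1),\qquad
G(y)=\pi+(1-\pi)\,D(F_+(y)\mid\bm u^+;\bm\theta_2),\quad y\ge0.
\end{equation}

\subsection{The estimator}

\noindent The unknown quantities in \eqref{eq:model} are estimated as follows.
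\begin{enumerate}[(a)]
\item $\wh p_0$ and $\wh F_{\bm X}$ are the empirical versions of $p_0$ and $F_{\bm X}$.
\item With $n_+$ the number of positive responses, $\wh F_+(y)=n_+^{-1}\sum_{i:Y_i>0}K\{(y-Y_i)/b\}$. Here $K$ is the distribution function of the kernel, and the bandwidth $b>0$, possibly data-driven, tends to zero in probability. Each coordinate of $\bm u^+$ is estimated in the same way from the corresponding covariate, giving $\wh{\bm u}^+$.
\item $\wh{\bm\theta}_1$ and $\wh{\bm\theta}_2$ are pseudo-likelihood estimators, the first being that of \citet{MBB}.
\end{enumerate}
Put $\wh\pi=C(\wh p_0\mid\wh F_{\bm X}(\bm x);\wh{\bm\theta}_1)$. Let $\wt Q(t)=0$ for $t\le\wh\pi$, and
\begin{equation}\label{eq:plugin}
\wt Q(t)=\wh F_+^{-1}\left\{D^{-1}\left(\frac{t-\wh\pi}{1-\wh\pi}\,\Big|\,\wh{\bm u}^+;\wh{\bm\theta}_2\right)\right\},\qquad \wh\pi<t<1.
\end{equation}
With $h=n^{-\delta}$ and $\delta\in(0,1/2)$, the estimator in Equation~(9) of \citet{LBH} is
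\begin{equation}\label{eq:estimator}
\wh Q(\tau\mid\bm x)=
\begin{cases}
0, & \tau<\wh\pi,\\[2pt]
\dfrac{\tau-\wh\pi}{h}\,\wt Q(\wh\pi+h), & \wh\pi\le\tau\le\wh\pi+h,\\[6pt]
\wt Q(\tau), & \tau>\wh\pi+h.
\end{cases}
\end{equation}
It is well defined as soon as $\tau+h<1$.

\subsection{Weak consistency}

\noindent The hypotheses are those of \citet[Assumption~2.1]{LBH}, with the same numbering. Smoothness conditions are understood to hold at the covariate arguments $F_{\bm X}(\bm x)$ and $\bm u^+$ at which the model is evaluated, and lower bounds are understood locally in $v$.

\begin{assumption}\label{ass}
The model and the estimators satisfy the following conditions.
\begin{enumerate}[(i)]
\item The $\alpha$-quantile of $Y$ given $\bm X=\bm x$ and $Y>0$ tends to zero as $\alpha\downarrow0$.
\item Given $\bm X=\bm x$ and $Y>0$, the response has a continuous, positive density on $[0,\infty)$.
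\item For parameters near $\bm\theta_1$, the function $C$ is twice continuously differentiable and bounded away from zero.
\item The binary likelihood has a finite, nonsingular Fisher information $I(\bm\theta_1)$.
\item The derivatives $\partial_v\nabla_{\bm\theta}\log C$ and $\partial_{u_j}\nabla_{\bm\theta}\log C$, $j=1,\dots,d$, are continuous on the product of $(0,1)^{d+1}$ and the parameter space.
\item For parameters near $\bm\theta_2$, the function $D$ is twice continuously differentiable and bounded away from zero.
\item Both $\nabla_{\bm\theta}D$ and $\nabla_{\bm u}D$ are continuous.
\item $\wh{\bm\theta}_2-\bm\theta_2=n^{-1}\sum_{i=1}^n\bm\eta_i+o_p(n^{-1/2})$ for independent, identically distributed, centered vectors $\bm\eta_i$ of finite variance.
\end{enumerate}
\end{assumption}

Condition (ii) makes $G$ strictly increasing on $[0,\infty)$, unless $\pi=1$. Conditions (vi) and (vii) are used only for the joint continuity of $D$, and (viii) only for the consistency of $\wh{\bm\theta}_2$. Conditions (iii)--(v) are the regularity conditions of the binary regression. They enter through one published result, which we quote in the form used by \citet[Appendix]{LBH}: \emph{under (iii)--(v), $\sqrt n(\wh\pi-\pi)$ is asymptotically normal} \citep[Theorem~1]{MBB}. We need only the weaker statement
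\begin{equation}\label{eq:binary}
\wh\pi\toP\pi,
\end{equation}
which the original proof also uses in each of its three cases. It involves neither quantiles nor the positive part of the model.

\begin{theorem}[\citealp{LBH}]\label{thm}
Under Assumption~\ref{ass}, for every $\tau\in(0,1)$ and $\bm x\in\mathbb R^d$,
\[
\wh Q(\tau\mid\bm x)\toP Q(\tau\mid\bm x)\qquad\text{as }n\to\infty.
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\noindent The atom at zero makes the distribution function jump, but it makes the quantile function flat. Inversion is unstable only where the quantile function jumps, and condition (ii) excludes this. That is why the level $\tau=\pi$ needs no separate treatment.

The proof gives somewhat more than Theorem~\ref{thm}. Condition (i) is never used. The width $h$ may be any positive sequence tending to zero in probability, so the restriction $\delta<1/2$ can be dropped. Any consistent estimators of $\pi$ and $\bm\theta_2$ may be substituted, however slowly they converge.

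The argument relies on the monotonicity of $\wt Q$. It therefore does not apply as it stands to the estimators of \citet{Ling} and \citet{WW}, which are fitted one level at a time.

\section*{Appendix: Proof of Theorem~\ref{thm}}

\noindent Take $n$ so large that $\tau+h<1$, and define the fitted mixture distribution function
\[
\wh G(y)=\wh\pi+(1-\wh\pi)\,D\bigl(\wh F_+(y)\mid\wh{\bm u}^+;\wh{\bm\theta}_2\bigr),\qquad y\ge0.
\]

\medskip\noindent\emph{Step 1: $\wh G(y)\toP G(y)$ for each $y>0$.}
Let $F_n$ be the empirical distribution function of the positive responses. For every $r>0$,
\[
K(r/b)\,F_n(y-r)\le\wh F_+(y)\le F_n(y+r)+K(-r/b).
\]
Since $b\toP0$ and $F_+$ is continuous, the law of large numbers gives $\wh F_+(y)\toP F_+(y)$. Likewise $\wh{\bm u}^+\toP\bm u^+$. Also $\wh{\bm\theta}_2\toP\bm\theta_2$ by (viii), and $\wh\pi\toP\pi$ by \eqref{eq:binary}. We have $0<F_+(y)<1$ by (ii), and $D$ is continuous at $(F_+(y),\bm u^+,\bm\theta_2)$ by (vi) and (vii). The claim follows by continuous mapping.

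\medskip\noindent\emph{Step 2: a deterministic bracket.}
For $t<1$ and $y\ge0$,
\begin{equation}\label{eq:switch}
\wt Q(t)\le y\quad\Longleftrightarrow\quad t\le\wh G(y).
\end{equation}
Indeed, both sides hold if $t\le\wh\pi$; otherwise apply \eqref{eq:inverse} twice in \eqref{eq:plugin}. In particular, $\wt Q$ is nondecreasing. By \eqref{eq:estimator}, $\wh Q(\tau\mid\bm x)$ equals $\wt Q(\tau)$ when $\tau\notin[\wh\pi,\wh\pi+h]$, and it lies between $\wt Q(\wh\pi)=0$ and $\wt Q(\wh\pi+h)$ when $\tau\in[\wh\pi,\wh\pi+h]$. Hence
\begin{equation}\label{eq:bracket}
\wt Q(\tau-h)\le\wh Q(\tau\mid\bm x)\le\wt Q(\tau+h).
\end{equation}

\medskip\noindent\emph{Step 3: inversion.}
Let $\xi=Q(\tau\mid\bm x)$. By \eqref{eq:inverse}, $G(\xi)\ge\tau$ and $G(y)<\tau$ for $0<y<\xi$. By (ii), $G(y)>\tau$ for $y>\xi$. Since $h\to0$, Steps 1 and 2 give
\begin{align*}
P\{\wh Q(\tau\mid\bm x)>y\}&\le P\{\wh G(y)<\tau+h\}\to0 &&\text{for }y>\xi,\\
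P\{\wh Q(\tau\mid\bm x)\le y\}&\le P\{\wh G(y)\ge\tau-h\}\to0 &&\text{for }0<y<\xi.
\end{align*}
As $\wh Q(\tau\mid\bm x)\ge0$, these two limits say that $\wh Q(\tau\mid\bm x)\toP\xi$.\qed

\subsection*{Two complements}

\noindent Neither of the following is needed for the proof above.

\medskip\noindent\emph{A direct argument for \eqref{eq:binary}.}
Conditions (iii)--(v) are local, and they do not spell out which maximizer of the pseudo-likelihood is meant or how $1-C$ is controlled. Like \citet{LBH}, we have left these matters to \citet{MBB}. With the following explicit conventions, the method of \citet{Wald} removes that citation as well. Suppose that the lower bound in (iii) applies to both Bernoulli probabilities, $C$ and $1-C$, for $v$ near $p_0$. Let $\wh{\bm\theta}_1$ maximize the mean Bernoulli log-likelihood $L_n$, evaluated at $\wh p_0$ and at the covariate ranks divided by $n+1$, over a sufficiently small fixed closed ball $B$ centered at $\bm\theta_1$.

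Write $c_{\bm\theta}=C(p_0\mid F_{\bm X}(\bm X);\bm\theta)$. If $B$ is small, no other $\bm\theta\in B$ satisfies $c_{\bm\theta}=c_{\bm\theta_1}$ almost surely. Otherwise a sequence of such points would approach $\bm\theta_1$ along a limiting unit direction $\bm e$, giving $\bm e^\top\nabla c_{\bm\theta_1}=0$ almost surely. This contradicts (iv), because
\[
\bm e^\top I(\bm\theta_1)\bm e=\mathbb E\left[\frac{(\bm e^\top\nabla c_{\bm\theta_1})^2}{c_{\bm\theta_1}(1-c_{\bm\theta_1})}\right].
\]
By Jensen's inequality, $\bm\theta_1$ is therefore the only maximizer on $B$ of the continuous function
\[
L(\bm\theta)=\mathbb E\{c_{\bm\theta_1}\log c_{\bm\theta}+(1-c_{\bm\theta_1})\log(1-c_{\bm\theta})\}.
\]
For $v$ near $p_0$ and $\bm\theta\in B$, the functions $\log C$ and $\log(1-C)$ are bounded. They are uniformly continuous when $\bm u$ is restricted to $[r,1-r]^d$, a cube that $F_{\bm X}(\bm X)$ misses with probability at most $2dr$. The Glivenko--Cantelli theorem and the strong law on finite nets of $B$ thus give $\sup_B|L_n-L|\to0$ almost surely. Every limit point of $\wh{\bm\theta}_1$ then maximizes $L$, so $\wh{\bm\theta}_1\to\bm\theta_1$, and \eqref{eq:binary} follows from the continuity of $C$.

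\medskip\noindent\emph{Inversion over the whole line.}
A kernel estimator can put mass below zero. If $\wh F_+$ is inverted over $\mathbb R$ instead of $[0,\infty)$, the resulting estimator $Q^*$ satisfies $\max(Q^*,0)=\wh Q(\tau\mid\bm x)$, so only the events $\{Q^*\le-\varepsilon\}$, $\varepsilon>0$, remain to be controlled. Since \eqref{eq:estimator} uses \eqref{eq:plugin} only at levels $t\ge\wh\pi+h$, such an event forces
\[
h\le D\bigl(\wh F_+(-\varepsilon)\mid\wh{\bm u}^+;\wh{\bm\theta}_2\bigr).
\]
For a compactly supported kernel, the right side is zero with probability tending to one. It is $o_p(h)$ if the smoothness in (vi) holds up to $v=0$ and $\wh F_+(-\varepsilon)=O_p(n^{-1/2})$, as for a Gaussian kernel with a polynomially decreasing bandwidth. In both situations $Q^*$ is consistent too.

\end{document}
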